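# Lower Bounds for the Stabilization of Port-Hamiltonian Systems via Polynomial Immersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted immersion adds auxiliary coordinates to a port-Hamiltonian (pH) system so that controllers can be designed with polynomial methods. We ask how many auxiliary coordinates local asymptotic stabilization can require. For every $r$, we construct a lossless polynomial pH system with five states and one port for which $r$ auxiliary coordinates are necessary and sufficient. A further system of this kind is stabilized by an explicit analytic feedback, but by no analytic controller that is differential algebraic. Hence no lifted immersion yields a polynomial or regular rational stabilizing controller for it. The lower bounds hold for static controllers and for dynamic controllers of any order. We also give a four-state example in which passivity-based control with an analytic Hamiltonian achieves stability and output regulation, while no analytic differential algebraic controller does.

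## 1. Introduction

Sum-of-squares (SOS) optimization makes it possible to search for Lyapunov functions and feedback laws of polynomial systems. Many other systems become polynomial once auxiliary coordinates are added [2, 3, 4]. Itani, Schaller, Worthmann and Faulwasser [1] developed this idea for pH systems with differential algebraic (DA) coefficients. On one example, they combine their *lifted immersions* with SOS optimization and interconnection and damping assignment passivity-based control (IDA-PBC) [5]. They leave a general analysis of this design open.

In this paper, we determine limits that apply to every design of this kind. In [1] the lifting is dictated by the plant, so a polynomial plant needs none. We allow any lifted immersion and any controller that is rational in the lifted state and analytic at the set-point, with internal dynamics of any order. Already for lossless polynomial pH systems with five states and one port, the least number of auxiliary coordinates needed for local asymptotic stabilization can be any positive integer. Moreover, it can happen that no number suffices although an analytic stabilizing feedback exists (Theorem 2). In that case every analytic controller built from algebraic, exponential, logarithmic and trigonometric functions fails.

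The closest known obstructions are of two types. The first concerns certificates. Asymptotically stable polynomial vector fields need not have analytic Lyapunov functions [6, 7, 8]; see also [9] for degree bounds. Such results do not exclude polynomial feedback. The second concerns smoothness. Some systems can be stabilized only by feedback of low regularity [10, 11], so that no analytic feedback exists at all. Our obstruction lies inside the analytic class. We know of no earlier polynomial system that is stabilizable by analytic feedback but not by DA feedback.

Several ingredients are borrowed. Our invariance equation is a regulator equation in the sense of Isidori and Byrnes [12]; for the order of regulators, which is a different measure of complexity, see [13]. The mechanism that enforces this equation exactly is inspired by delayed loss of stability [14]. The transcendence proofs adapt the Kolchin–Ostrowski argument [15] and its use in [16]. One step uses Wilkie's desingularization argument [17].

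Section 2 states the problem. Section 3 proves the lower bound, and Section 4 constructs the examples. Section 5 treats IDA-PBC, and Section 6 concludes.

*Notation.* Analytic means real-analytic, $|\cdot|$ is the Euclidean norm, $\mathrm D$ denotes the Jacobian and $L_F$ the Lie derivative along $F$. The field generated by the components of a map $\Psi$ is $\mathbb R(\Psi)$. For $z\in\mathbb R^2\setminus\{0\}$, the polar angle is $\theta$. We put
$$
A=\begin{bmatrix}-\varepsilon&-1\\1&-\varepsilon\end{bmatrix},\qquad L=(Az)\cdot\nabla_z ,
$$
where $\varepsilon=1/100$ unless stated otherwise.

## 2. Preliminaries and Problem Statement

### 2.1. Problem Statement

We consider pH systems
$$
\dot x=(J(x)-R(x))\nabla H(x)+g(x)u,\qquad y=g(x)^\top\nabla H(x), \tag{1}
$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, $J=-J^\top$, $R=R^\top\succeq0$ and $H\ge0$. The desired set-point is the origin, which need not minimize $H$.

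**Definition 1 (Stabilizing controller).** A *controller* is a system
$$
\dot\zeta=\gamma(x,\zeta),\qquad u=k(x,\zeta),\qquad \zeta\in\mathbb R^\nu,\quad \nu\ge0, \tag{2}
$$
together with a nonempty compact set $\mathcal K\subset\{0\}\times\mathbb R^\nu$. The maps $k,\gamma$ are analytic on a connected open set $\Omega\supset\mathcal K$. The controller is *stabilizing* if $\mathcal K$ is locally asymptotically stable for the closed loop.

For $\nu=0$ this is the usual static stabilization. For $\nu>0$ the controller state need not converge to a point.

We study two questions.

i) *Does a polynomial pH system with an analytic stabilizing feedback always have a stabilizing controller that is polynomial or rational in some lifted state?*

ii) *When it does, can the number of auxiliary coordinates be bounded in terms of $n$ and $m$?*

### 2.2. Immersions and Transcendence Degree

**Definition 2 (Lifted immersion, cf. [1]).** Let (1) be polynomial. Let $\Psi=(x,\psi_1,\dots,\psi_r)$ be analytic on a connected neighborhood of the origin. It is a *lifted immersion with $r$ auxiliary coordinates* if:

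(a) $\mathrm D\Psi$ maps the drift and input vector fields of (1) to vector fields that are rational in $\Psi$, with denominators that do not vanish on the range of $\Psi$;

(b) the entries of $\mathrm D\Psi$ belong to the field $\mathbb R(\Psi)$.

It is *polynomial* if the vector fields in (a) are polynomial in $\Psi$. A controller is *based on* $\Psi$ if $k$ and $\gamma$ are rational in $(\Psi(x),\zeta)$.

Condition (b) is an identity of meromorphic functions, so its denominators may have zeros. Our lower bounds remain valid if such zeros are forbidden.

**Definition 3 (Transcendence degree).** Let $\alpha$ be an analytic map on a connected open set with coordinates $\xi$. Then $\operatorname{td}(\alpha)$ is the transcendence degree over $\mathbb R(\xi)$ of the field generated by $\xi$, the components of $\alpha$, and all their partial derivatives.

This number does not change when the domain is shrunk. If a controller is based on a lifted immersion with $r$ auxiliary coordinates, then $\mathbb R(\Psi,\zeta)$ is closed under partial differentiation. Hence
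$$
\operatorname{td}(k,\gamma)\le r. \tag{3}
$$

An analytic function is DA if it satisfies a nontrivial algebraic differential equation in each variable. Finitely many DA functions and their derivatives generate a finitely generated field ([3], restated as [1, Theorem 1]). Thus every DA controller has $\operatorname{td}(k,\gamma)<\infty$. The DA class contains the elementary functions and is closed under composition [1, Remark 2].

We use two facts about the zero set $\mathcal Z\neq\emptyset$ of an analytic function $\mathcal E$ [18]. First, $\mathcal Z$ is locally connected. Second, the Łojasiewicz inequality holds: on each compact subset of the domain, $\operatorname{dist}(\xi,\mathcal Z)\le c\,|\mathcal E(\xi)|^{\lambda}$ for some $c,\lambda>0$.

## 3. A Lower Bound for Stabilizing Controllers

All our plants have the following form. Write $x=(\chi,e)$ with $e\in\mathbb R^m$, and let $\iota\in\mathbb R^m$ be the first unit vector. Given a polynomial map $f(\chi,e)\in\mathbb R^{n-m}$, set
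$$
H=\tfrac12|\chi|^2+\tfrac12|e+\iota|^2,\quad
J=\begin{bmatrix}0&f\iota^\top\\-\iota f^\top&0\end{bmatrix},\quad
R=0,\quad g=\begin{bmatrix}0\\ I\end{bmatrix}. \tag{4}
$$
Then $\dot\chi=(1+e_1)f$, $\dot e=u-\iota f^\top\chi$ and $y=e+\iota$. On $\{e_1>-1\}$, substitute
$$
u=\iota f^\top\chi+(1+e_1)v \tag{5}
$$
and divide the closed-loop vector field by $1+e_1$. This gives the *normal form* $\dot\chi=f$, $\dot e=v$. The time change preserves orbits and local stability properties. Below, solutions refer to the normal form.

The first lemma passes transcendence from an invariant set to the controller.

**Lemma 1 (Invariant graphs).** Let $z\in\mathbb R^2$ and $\eta$ be subvectors of $\chi$, and close the loop of (4) with a controller (2). Let $\mathcal B\subset\Omega\cap\{e_1>-1\}$ be open, and assume that solutions starting in $\mathcal B$ exist and stay in $\mathcal B$ for all $t\ge0$. For a polynomial map $h$, let $\mathcal Z\subset\mathcal B$ be the set of initial states along whose solutions $h\equiv0$. Assume that:

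(a) $\eta=\varphi(z)$ on $\mathcal Z\cap\{z\ne0\}$, where $\varphi$ is analytic on $\mathbb R^2$;

(b) for every line $\Lambda\subset\mathbb R^2$ through $0$, some sequence in $\mathcal Z$ with $z\in\Lambda\setminus\{0\}$ converges to a point of $\mathcal B$ with $z=0$.

Then $\operatorname{td}(k,\gamma)\ge\operatorname{td}(\varphi)$.

*Proof.* Write $\xi=(x,\zeta)\in\mathbb R^N$, and let $F$ be the closed-loop vector field before the time change. Let $\mathcal A$ be the ring generated over $\mathbb Z$ by $\xi$, the components of $F$, and all their partial derivatives. It is countable and closed under differentiation. Solutions are analytic in time. Hence $\mathcal Z$ is the zero set of the analytic function $\int_0^1|h(\xi(t))|^2dt$ of the initial state. It is also the common zero set in $\mathcal B$ of the functions $L_F^jh$, $j\ge0$. After adjoining the coefficients of $h$ to $\mathcal A$, the components of these functions lie in $\mathcal A$.

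*Part 1: the projection $z(\mathcal Z)$ has positive area.* The set $\mathcal Z\cap\{z\in\Lambda\}$ is locally connected. By (b), it has a connected subset containing a point with $z=0$ and a point with $z\ne0$. So $z(\mathcal Z)$ contains a nondegenerate segment of every line $\Lambda$. It is $\sigma$-compact, and integration in polar coordinates shows that its area is positive.

*Part 2: $\mathcal Z$ is a countable union of manifolds defined in $\mathcal A$.* Given $\xi^*\in\mathcal Z$, choose $\alpha_1,\dots,\alpha_s\in\mathcal A$ that vanish at $\xi^*$ and have independent differentials there, with $s$ maximal. Let $M$ be the connected component of $\xi^*$ in
$$
\{\xi\in\mathcal B:\ \alpha(\xi)=0,\ \operatorname{rank}\mathrm D\alpha(\xi)=s\}.
$$
Cramer's rule gives $d=N-s$ vector fields $X_i$ with entries in $\mathcal A$ that annihilate $\alpha$ and are independent at $\xi^*$. If $\beta\in\mathcal A$ vanishes at $\xi^*$, then so does each $X_i\beta\in\mathcal A$, by maximality of $s$. By induction, the Taylor series of $\beta|_M$ at $\xi^*$ is zero, so $\beta|_M=0$. In particular $M\subset\mathcal Z$. There are only countably many such $M$.

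*Part 3: counting.* By Part 1 and Sard's theorem, $z|_M$ has rank two at some point of some $M$, and we may take $z\ne0$ there. Shrink $M$ around this point so that $z_1,z_2$ and $d-2$ other components $\xi'$ of $\xi$ are coordinates on $M$. Let $\mathbb F$ be the field generated over $\mathbb R$ by the restrictions of the elements of $\mathcal A$ to $M$.

Suppose $\beta_1,\dots,\beta_l\in\mathcal A$ have algebraically independent restrictions to $M$. Then $\beta_1,\dots,\beta_l,\alpha_1,\dots,\alpha_s$ are algebraically independent. Indeed, $\alpha$ is part of a local coordinate system. A nontrivial relation $\sum_I P_I(\beta)\alpha^I=0$ would therefore give $P_I(\beta|_M)=0$ for a multi-index $I$ of least length with $P_I\neq0$. It follows that $l+s\le N+\operatorname{td}(k,\gamma)$, that is,
$$
\operatorname{trdeg}_{\mathbb R}\mathbb F\le d+\operatorname{td}(k,\gamma).
$$

Implicit differentiation of $\alpha=0$ shows that $\mathbb F$ is closed under differentiation in the coordinates $(z,\xi')$. By (a), it contains $\varphi(z)$ and all its derivatives. The functions $\xi'$ are algebraically independent over the meromorphic functions of $z$. Hence $\operatorname{trdeg}_{\mathbb R}\mathbb F\ge 2+\operatorname{td}(\varphi)+(d-2)$. The two bounds give the claim. ∎

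We now specify the plants. Let $\chi=(z,w,\eta)\in\mathbb R^2\times\mathbb R\times\mathbb R^m$. Let $a(z)$ be a polynomial $m\times m$ matrix and $b(z)$ a polynomial vector. We denote by $\Sigma(a,b)$ the pH system (4) with normal form
$$
\begin{aligned}
\dot z&=|z|^4Az+\tfrac1{10}|z|^2w^2z,\\
\dot w&=(\kappa(z)-w^2)\,w+|e|^2,\qquad \kappa(z)=4z_1z_2-|z|^2,\\
\dot\eta&=|z|^4\big(a(z)\eta+b(z)\big)+e,\\
\dot e&=v.
\end{aligned} \tag{6}
$$

The state $w$ acts as a detector. As $z$ slowly rotates, $\kappa$ alternately damps and amplifies $w$. Damping prevails, so an initial value of $w$ dies out. A recurring error $e$, however, is amplified in every turn and keeps $z$ from converging, unless it is exponentially small. The controller must therefore place $\eta$ where no further correction is needed. The following assumptions describe this place.

**Assumption 1 (Invariant graph).** There is an analytic $\varphi:\mathbb R^2\to\mathbb R^m$ with $\varphi(0)=0$ and $L\varphi=a\varphi+b$.

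**Assumption 2 (No convergence off the graph).** A solution of $z'=Az$, $\sigma'=a(z)\sigma$ satisfies $\sigma\to0$ only if $\sigma\equiv0$.

**Theorem 1 (Transcendence of stabilizing controllers).** Under Assumptions 1 and 2, the following hold for $\Sigma(a,b)$.

(i) *Existence:* The static feedback (5) with $v=\varphi(z)-\eta-e$ is stabilizing.

(ii) *Lower bound:* Every stabilizing controller (2) satisfies $\operatorname{td}(k,\gamma)\ge\operatorname{td}(\varphi)$.

*Proof.* Parts 1 and 2 prove (i). Part 3 shows that convergence forces $w$ to be exponentially small at certain times. Part 4 deduces (ii).

The set $\{z=0\}$ is invariant. Outside it, put $\varrho=|z|^{-2}$. For any input,
$$
\dot\theta=|z|^4,\qquad \dot\varrho=\tfrac1{50}|z|^2-\tfrac15w^2,\qquad \kappa=|z|^2(2\sin2\theta-1). \tag{7}
$$

*Part 1.* Put $\sigma=\eta-\varphi(z)$. Under the feedback in (i),
$$
\dot\sigma=e+|z|^4a\sigma-\tfrac1{10}|z|^2w^2\,\mathrm D\varphi\,z,\qquad \dot e=-\sigma-e .
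$$
Let $Y^2=|\sigma|^2+|e|^2$ and $Q=3|\sigma|^2+2\sigma^\top e+2|e|^2$, so that $Y^2\le Q\le4Y^2$. Near the origin,
$$
\dot Q=-2Y^2+O\big(|z|^3(Y^2+Yw^2)\big)\le-\tfrac32Y^2+w^4 .
$$
Hence $W=|w|+Q$ satisfies $\dot W\le(\kappa-\tfrac12w^2)|w|-\tfrac18Q$ for almost all $t$.

Fix a compact neighborhood $\mathcal N$ of the origin on which this holds and on which $|z|\le\frac12$, $W\le\frac12$ and $|\kappa-\frac12w^2|\le\frac18$. Using $\kappa\le|z|^2$ and $W^3\le4(|w|^3+Q^3)$, we obtain on $\mathcal N$
$$
\dot W\le(\kappa-\tfrac12w^2)W,\qquad \dot W\le|z|^2W-\tfrac18W^3. \tag{8}
$$

*Part 2.* If $z(0)=0$, the second inequality in (8) shows that $W$ decreases to zero. Let $z(0)\ne0$, and consider the solution while it stays in $\mathcal N$. Put
$$
T=\int_0^t|z|^2ds,\qquad S=\int_0^tw^2ds,\qquad B=(1+\cos2\theta)\varrho .
$$
By (7), $\varrho=\varrho_0+T/50-S/5$, where $\varrho_0=\varrho(0)\ge4$. Also $0\le B\le2\varrho$ and
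$$
\kappa+\dot B\le\big(-1+\tfrac1{25}\big)|z|^2\le-\tfrac12|z|^2 .
$$
Thus $\frac{d}{dt}(We^B)\le-\frac12(|z|^2+w^2)We^B$, which gives
$$
W^2\le\exp(4\varrho_0-T-S). \tag{9}
$$
Since $\dot S\le W^2$ and $\varrho\dot T=1$, it follows that
$$
\tfrac{d}{dt}\exp(S)\le\exp(4\varrho_0-T)\,(\varrho_0+T/50)\,\dot T .
$$
Integration yields $\exp(S)\le(\varrho_0+2)\exp(4\varrho_0)\le\exp(\frac92\varrho_0)$. Therefore
$$
\varrho\ge\varrho_0/10+T/50 .
$$
In particular $|z|^2\le10|z(0)|^2$, and (8) gives $W^2\le\max\{W(0)^2,80|z(0)|^2\}$. So solutions starting close to the origin stay in $\mathcal N$, and the origin is stable.

If $T$ were bounded, then $\varrho$ would be bounded and $\dot T=1/\varrho$ would be bounded away from zero, a contradiction. Hence $T\to\infty$. Then $z\to0$, and $W\to0$ by (9). This proves (i).

*Part 3.* Take any stabilizing controller, and let $\mathcal B$ be the basin of attraction of $\mathcal K$ for the normal form. It is open. Fix a solution $\xi(\cdot)$ in $\mathcal B$ with $z(0)\ne0$ and $w(0)>0$. Then $w>0$ for all $t$, and $\varrho\to\infty$. By (7), $d\varrho/d\theta\le\varrho/50$, so $\theta\to\infty$.

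For large $j$, let $t_j$ and $t_j'$ be the times at which $\theta=\frac{\pi}{12}+j\pi$ and $\theta=\frac{5\pi}{12}+j\pi$. Put $\varrho_j=\varrho(t_j)$. There are infinitely many $j$ with $\varrho_{j+1}\ge\varrho_j$, and we consider only these. The bound on $d\varrho/d\theta$ gives
$$
\exp(-\tfrac{\pi}{50})\,\varrho_j\le\varrho\le\exp(\tfrac{\pi}{50})\,\varrho_j\quad\text{on }[t_j,t_{j+1}].
$$
Using (7), $\varrho_{j+1}\ge\varrho_j$ and $|z|^2dt=\varrho\,d\theta$, we find
$$
\int_{t_j}^{t_{j+1}}w^2dt\le\frac1{10}\int_{t_j}^{t_{j+1}}|z|^2dt\le\frac{\pi}{10}\exp(\tfrac{\pi}{50})\,\varrho_j<0.34\,\varrho_j .
$$
Since $\kappa\ge0$ on $[t_j,t_j']$, we also have
$$
\int_{t_j}^{t_j'}\kappa\,dt\ge\Big(\sqrt3-\frac\pi3\Big)\exp(-\tfrac{\pi}{50})\,\varrho_j>0.64\,\varrho_j .
$$
Now $\frac d{dt}\log w\ge\kappa-w^2$, and $w(t_j')\le1$ for large $j$. Hence
$$
w(t_j)\le\exp(-0.3\,\varrho_j). \tag{10}
$$

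*Part 4.* Let $\mathcal Z$ be as in Lemma 1 with $h=(w,e)$. By (6), it is the zero set of the analytic function
$$
\mathcal E=w(0)^2+\int_0^1|e(t)|^2dt
$$
of the initial state. Along our solution, for large $t$, we have $0<w\le1$, $|\dot\varrho|\le1$ and $\dot w\ge-\frac12w+|e|^2$. Variation of constants and (10) give
$$
\mathcal E(\xi(t_j-1))\le2w(t_j)\le2\exp(-0.3\,\varrho_j).
$$

The closure of the forward orbit is compact in $\mathcal B$, so $\mathcal Z\ne\emptyset$. By the Łojasiewicz inequality, the distance from $\xi(t_j-1)$ to $\mathcal Z$ is exponentially small in $\varrho_j$. But $|z(t_j-1)|\ge(\varrho_j+1)^{-1/2}$. Hence $\mathcal Z$ contains a point with $z\ne0$.

The solution from any such point stays in $\mathcal Z$ and approaches $\mathcal K$. As before, $\theta\to\infty$. With $\theta$ as time, the solution satisfies $z'=Az$ and $\sigma'=a\sigma$, and $\sigma\to0$. Assumption 2 gives $\sigma\equiv0$, which is condition (a) of Lemma 1. The spiral $z(t)$ crosses every line through $0$ at arbitrarily large times. As $\mathcal K$ is compact, condition (b) follows. Lemma 1 proves (ii). ∎

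The bound cannot be avoided by using invariant immersions that are not assumed to be DA.

**Lemma 2 (Invariant immersions are DA).** For $\Sigma(a,b)$, condition (a) of Definition 2 implies condition (b).

*Proof.* The rational vector fields in $x$ that map $\mathbb R(\Psi)$ into itself form an $\mathbb R(x)$-vector space closed under Lie brackets. By (a), it contains every $\partial_{e_j}$ and $f\cdot\partial_\chi$. Hence it contains the coefficients of $f\cdot\partial_\chi$ as a polynomial in $e$. This gives $\partial_w$, every $\partial_{\eta_j}$, and then $(|z|^2Az+\frac1{10}w^2z)\cdot\partial_z$. A bracket with $\partial_w$ gives $z\cdot\partial_z$, and then $Az\cdot\partial_z$. So the space contains all partial derivatives. ∎

## 4. Examples Attaining the Bound

We start with an elementary multi-port family and then turn to five states and one port.

### 4.1. Example with Exponential Feedback

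Let $m=r$, $b_j=L(z_1^j)$ and $a=\operatorname{diag}(b_1,\dots,b_r)$. Assumption 1 holds with $\varphi_j=\exp(z_1^j)-1$. Assumption 2 holds because $\sigma_j\exp(-z_1^j)$ is constant along solutions.

The functions $\exp(z_1^j)$ are algebraically independent over $\mathbb R(z)$, as their growth for $z_1\to\infty$ shows. By Theorem 1 and (3), this polynomial plant needs $r$ auxiliary coordinates. The lifted immersion
$$
\Psi=(x,\exp(z_1),\dots,\exp(z_1^r))
$$
suffices. Here even $\mathrm D\Psi$ is polynomial in $\Psi$.

### 4.2. Examples with Five States

Let $m=1$. For use in Section 5, the preparations below cover both $\varepsilon=1/100$ and $\varepsilon=0$. For polynomials $a,b$ with $a\ge a_0>0$ on $\mathbb R^2$, put
$$
I[b](z)=-\int_0^\infty\exp\Big(-\int_0^ta(\exp(sA)z)\,ds\Big)\,b(\exp(tA)z)\,dt. \tag{11}
$$
The matrices $\exp(sA)$ are real and have norm at most one. So $\operatorname{Re}a(\exp(sA)z)\ge a_0/2$ for all $s\ge0$ and all $z$ in a small complex neighborhood of any real point. Thus $I[b]$ is analytic on $\mathbb R^2$. Differentiation along $z'=Az$ gives $(L-a)I[b]=b$. If $b$ is real and $b(0)=0$, both assumptions hold with $\varphi=I[b]$.

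To compute $\operatorname{td}(\varphi)$ we use complex scalars, which does not change transcendence degrees. Let $p=z_1+iz_2$, $q=z_1-iz_2$ and $\mu=-\varepsilon+i$. Then $Lp=\mu p$, $Lq=\bar\mu q$ and $L\theta=1$. On the half-plane $z_1>0$, the functions $p,q,\theta$ are algebraically independent. Define
$$
\begin{aligned}
&C=\mathbb C,&&\mathcal R=C[p^{\pm1},q^{\pm1}]&&\text{if }\varepsilon=1/100,\\
&C=\mathbb C(pq),&&\mathcal R=C[p^{\pm1},\theta]&&\text{if }\varepsilon=0,
\end{aligned}
$$
and let $\mathbb K$ be the fraction field of $\mathcal R$.

**Lemma 3 (Kolchin–Ostrowski test).** Let $a,b_j\in\mathcal R$, and let $G_1,\dots,G_s$ be analytic on the half-plane with $(L-a)G_j=b_j$. If the $G_j$ are algebraically dependent over $\mathbb K$, then
$$
(L-a)h=\textstyle\sum_jc_jb_j
$$
for some $h\in\mathcal R$ and some $c_j\in C$ that are not all zero.

*Proof.* We first show that $h\in\mathbb K$ and $(L-a)h\in\mathcal R$ imply $h\in\mathcal R$. Write $h=h_1/h_2$ in lowest terms. Take $h_2$ to be a polynomial in $(p,q)$, respectively $(p,\theta)$, that is not divisible by an invertible variable. Then $h_2$ divides $Lh_2$. Since $L$ does not raise degrees, $h_2$ is an eigenvector of $L$. The eigenvectors are multiples of $p^jq^l$, respectively of $p^j$, so $h_2$ is a unit. Taking $a=0$ also shows that the kernel of $L$ on $\mathbb K$ is $C$.

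Choose a nonzero $P\in\mathbb K[Y_1,\dots,Y_s]$ with $P(G)=0$ whose leading monomial is minimal in the graded lexicographic order. Normalize its leading coefficient to one, and let $d=\deg P\ge1$. Write $P^L$ for the result of applying $L$ to the coefficients. The polynomial
$$
P^L+\sum_j(aY_j+b_j)\,\partial_jP-d\,aP
$$
vanishes at $G$ and contains only smaller monomials, so it is zero. Its homogeneous parts of degrees $d$ and $d-1$ give
$$
P_d^L=0,\qquad P_{d-1}^L-aP_{d-1}=-\sum_jb_j\,\partial_jP_d .
$$
Thus $P_d$ has coefficients in $C$. In the second identity, compare the coefficients of a monomial that occurs in some $\partial_jP_d$. This gives the relation with $h\in\mathbb K$, and the first paragraph gives $h\in\mathcal R$. ∎

**Lemma 4 (A graph that is not DA).** Let $\varepsilon\in\{0,1/100\}$, $a=1+z_1^2$ and $\varphi=I[z_1^2]$. Then $\operatorname{td}(\varphi)=\infty$.

*Proof.* The Euler operator $E=z\cdot\nabla_z$ commutes with $L$. Put
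$$
\ell=-\int_0^\infty(\exp(tA)z)_1^2\,dt\quad\text{if }\varepsilon>0,\qquad
\ell=\tfrac12(|z|^2\theta+z_1z_2)\quad\text{if }\varepsilon=0 .
$$
In both cases $\ell\in\mathcal R$, $L\ell=z_1^2$ and $E\ell=2\ell$. The operator $\mathcal T=\ell-\frac12E$ commutes with $L-a$, because their commutator is multiplication by $L\ell-\frac12Ea=0$.

Since $(L-a)(\varphi+1)=-1$, the functions $G_j=\mathcal T^j(\varphi+1)$ satisfy $(L-a)G_j=-\mathcal T^j1$. Here $\mathcal T^j1$ is a monic polynomial of degree $j$ in $\ell$ with integer coefficients.

Each $G_j$ lies in the field generated over $\mathbb K$ by $\varphi$ and its derivatives. If $\operatorname{td}(\varphi)<\infty$, the $G_j$ are therefore algebraically dependent over $\mathbb K$. Lemma 3 then gives a nonzero $h\in\mathcal R$ and a nonzero polynomial $\Pi$ over $C$ with
$$
(L-a)h=\Pi(\ell). \tag{12}
$$

Let $\varepsilon>0$. Then $\ell$ is a negative definite quadratic form. The homogeneous parts of highest degree in (12) give $-z_1^2h_{\rm top}=c\,\ell^{\deg\Pi}$ with $c\ne0$. This identity of Laurent polynomials fails at $z=(0,1)$.

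Let $\varepsilon=0$, and let $h_*\in C[p^{\pm1}]$ be the leading coefficient of $h$ as a polynomial in $\theta$. As a Laurent polynomial over $C$, the function $a$ has highest power $p^2$ and lowest power $p^{-2}$. So $(L-a)h_*$ contains at least two different powers of $p$. It is the leading coefficient in $\theta$ of the left side of (12). The leading coefficient of the right side lies in $C$, a contradiction. ∎

We can now answer both questions of Section 2.1 in the negative.

**Theorem 2 (Number of auxiliary coordinates).** For each $r\in\{1,2,\dots,\infty\}$, there is a pH system with five states, one port, quadratic $H$, polynomial $J$, $R=0$ and constant $g$ that has the following properties.

(i) *Stabilizability:* An analytic static feedback makes the origin locally asymptotically stable.

(ii) *Lower bound:* Every stabilizing controller (2) has $\operatorname{td}(k,\gamma)\ge r$. In particular, none is based on a lifted immersion with fewer than $r$ auxiliary coordinates. If $r=\infty$, none is DA.

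(iii) *Sharpness:* If $r<\infty$, the feedback in (i) is polynomial in a polynomial lifted immersion (Definition 2) with exactly $r$ auxiliary coordinates.

*Proof.* For $r=\infty$, take $\Sigma(1+z_1^2,\,z_1^2)$ and apply Theorem 1, Lemma 4 and (3).

Let $r<\infty$. Let $\mathcal M$ consist of the monomials $p^j$ and $q^j$ for $1\le j\le r/2$, together with $pq$ if $r$ is odd. Assign to $p^jq^l$ the weight $j-l$. The $r$ elements of $\mathcal M$ have distinct weights. Take $\Sigma(a,b)$ with
$$
a=\tfrac13+|z|^2,\qquad b=\sum_{\beta\in\mathcal M}\beta .
$$
Then $b$ is real and $b(0)=0$, so (i) follows from Theorem 1.

Write $L\beta=\lambda_\beta\beta$. Since $a$ is radial, (11) gives $I[\beta]=\beta\,\omega_\beta$ with a radial analytic function $\omega_\beta$. Hence $\varphi=\sum_\beta\beta\,\omega_\beta$.

*Lower bound.* The functions $I[\beta]$ are eigenfunctions of $\partial_\theta=z_1\partial_{z_2}-z_2\partial_{z_1}$ with distinct eigenvalues. Each is therefore a linear combination of the functions $\partial_\theta^j\varphi$. It suffices to show that they are algebraically independent over $\mathbb K$.

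Otherwise Lemma 3 gives $(L-a)h=\sum c_\beta\beta$ with $h\in\mathcal R$ and some $c_\beta\ne0$. The operator $L-a$ preserves weights. So the component $\hat h$ of $h$ with the weight of this $\beta$ satisfies
$$
(L-\tfrac13)\hat h-pq\,\hat h=c_\beta\beta .
$$
For all integers $j,l$ we have $j\mu+l\bar\mu\ne\frac13$. The lowest monomial of $\hat h$ thus survives on the left side, and so does $pq$ times its highest monomial. The right side is a single monomial, a contradiction. Hence $\operatorname{td}(\varphi)\ge r$, and (ii) follows from Theorem 1 and (3).

*Sharpness.* We have $\omega_{q^j}=\overline{\omega_{p^j}}$, and $\omega_{pq}$ is real. Let $\psi_1,\dots,\psi_r$ be the real and imaginary parts of the $\omega_{p^j}$, together with $\omega_{pq}$ if $r$ is odd. Then $\varphi$, and hence the feedback, is polynomial in $\Psi=(x,\psi)$.

From $(L-a)I[\beta]=\beta$ we get $L\omega_\beta=(a-\lambda_\beta)\omega_\beta+1$. Since $\omega_\beta$ is radial,
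$$
|z|^2\,\nabla\omega_\beta=-100\,\big((a-\lambda_\beta)\omega_\beta+1\big)\,z .
$$
So $\mathrm D\Psi$ is rational in $\Psi$ with denominator $|z|^2$. As $|z|^2$ divides $\dot z$ in (6), the lifted vector fields are polynomial. ∎

**Remark 1 (Size of the examples).** All these plants have rational coefficients. For $r=\infty$, the matrix $J$ has degree seven. For finite $r$, its degree is $\max\{7,4+\lfloor r/2\rfloor\}$.

## 5. IDA-PBC and Differential Algebraic Controllers

IDA-PBC seeks a static feedback that gives the closed loop the form $\dot x=(J_d-R_d)\nabla H_d$. Here $J_d=-J_d^\top$, $R_d=R_d^\top\succeq0$, and $H_d$ has a strict minimum at the set-point [5]. If such a design is analytic and achieves asymptotic stability, then locally no lifting is needed. The argument is standard, and we include it to mark the boundary of our results.

**Proposition 1 (Truncation).** Let an analytic static feedback make the origin of an analytic system (1) locally asymptotically stable. Assume that some analytic $H_d$ has a strict local minimum at the origin and is nonincreasing along nearby closed-loop solutions. Then every Taylor polynomial of the feedback of sufficiently high degree is stabilizing, with a local polynomial Lyapunov function.

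*Proof.* Assume $H_d(0)=0$, and let $\Phi_t$ be the closed-loop flow. Near the origin, $V=\int_0^1H_d\circ\Phi_t\,dt$ is analytic and positive definite, and $\dot V=H_d\circ\Phi_1-H_d\le0$. If $\dot V(x)=0$, then $H_d(\Phi_tx)$ is constant on $[0,1]$. By analyticity it is constant for all $t\ge0$, so $x=0$.

The Łojasiewicz inequality gives $V\ge c|x|^d$ and $\dot V\le-c|x|^d$ near the origin, for some $c>0$ and some integer $d$. Replace $V$ and the feedback by Taylor polynomials of degree at least $d$. This changes $V$ and $\dot V$ only by $O(|x|^{d+1})$. ∎

Thus no analytic static stabilizer of a plant in Theorem 2 has an analytic Lyapunov function. The situation changes if we require stability together with convergence of the output only. Then even an analytic IDA-PBC design can be beyond the reach of all DA controllers.

For the rest of this section, let $\varepsilon=0$, $a=1+z_1^2$ and $\varphi=I[z_1^2]$. Consider the four-state system (4) with normal form
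$$
\dot z=Az+e^2z,\qquad \dot\eta=a\eta+z_1^2+e,\qquad \dot e=v . \tag{13}
$$
Its output is $y=1+e$. Call a controller *regulating* if $\mathcal K$ is Lyapunov stable and $y(t)\to1$ for all initial states near $\mathcal K$.

**Theorem 3 (Regulation by IDA-PBC).** The pH system defined by (13) has the following properties.

(i) It has a regulating IDA-PBC feedback for which $J_d,R_d,H_d$ are analytic near the origin and $\nabla^2H_d(0)\succ0$.

(ii) No regulating controller (2) is DA. In particular, none is based on a lifted immersion.

*Proof. Part 1.* Use the analytic coordinates $\hat x=(z,\sigma,\delta)$, where $\sigma=\eta-\varphi(z)$ and $\delta=e+(a+1)\sigma$. Since $v$ enters $\dot\delta$ with coefficient one, an analytic feedback achieves $\dot\delta=-\sigma-\delta$. Then
$$
\dot{\hat x}=(J_0-R_0)\hat x+e^2X,
$$
with $J_0=\operatorname{diag}(A,-A)$, $R_0=\operatorname{diag}(0,0,1,1)$ and $X=(z,-\mathrm D\varphi\,z,0)$. We have $e=c^\top\hat x$ for $c=(0,0,-a-1,1)^\top$. So the closed loop equals $(J_d-R_d)\nabla H_d$ with
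$$
H_d=\tfrac12|\hat x|^2,\qquad J_d=J_0+e\,(Xc^\top-cX^\top),\qquad R_d=R_0-(X^\top\hat x)\,cc^\top .
$$
Near the origin, $R_d\succeq\frac12R_0$. Hence the origin is stable, and LaSalle's principle gives $(\sigma,\delta)\to0$. Thus $y\to1$. Undoing the time change multiplies $J_d$ and $R_d$ by $1+e>0$, and returning to $x$ transforms them by congruence. This proves (i).

*Part 2.* Take a regulating controller. By stability, $\mathcal K$ has an open forward invariant neighborhood $\mathcal B$ with compact closure in $\Omega\cap\{e>-1\}$. Let $\mathcal Z$ be as in Lemma 1 with $h=e$. Solutions in $\mathcal Z$ are bounded and satisfy $\dot\sigma=a\sigma$ with $a\ge1$. Hence $\sigma=0$ on $\mathcal Z$, which is condition (a).

Choose initial states with $z\ne0$ that converge to a point of $\mathcal K$. Along their solutions, $|z|$ is nondecreasing and $e\to0$. Their limit sets are therefore nonempty invariant subsets of $\{e=0,\ z\ne0\}$. By stability, these sets approach $\mathcal K$, so they eventually lie in $\mathcal Z$. On each of them, $z$ runs through a full circle. This gives condition (b). Lemmas 1 and 4 yield $\operatorname{td}(k,\gamma)=\infty$. ∎

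## 6. Conclusion and Outlook

The lifting needed to stabilize a pH system is not bounded by the lifting needed to model it. For lossless polynomial systems with five states and one port, local asymptotic stabilization can require any prescribed number of auxiliary coordinates. It can also be possible with analytic feedback and impossible with every DA controller. Hence no design that returns regular rational controllers in a lifted state covers all analytically stabilizable pH systems.

Our results concern controllers that are analytic at the set-point. They say nothing about switching or hybrid controllers, or about approximate stabilization. By Proposition 1, any plant that needs a lifting for local analytic static stabilization must lack an analytic closed-loop Lyapunov function. We do not know whether five is the least dimension in which Theorem 2 holds.
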